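# Solving k-center Clustering with Outliers in Near-Linear Time on Graphs, with the Optimal Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-center problem with $z$ outliers asks for $k$ centers that cover all but $z$ input points with the smallest possible radius. The best ratio attainable in polynomial time is 2 unless P = NP, and it is reached by linear programming. We show that near-linear time suffices on graphs. Given a connected undirected graph with $n$ vertices, edge set $E$ and integer edge lengths in $[1,\Delta]$, our randomized algorithm runs in time $|E|\cdot\mathrm{polylog}(n\Delta)$ and returns a 2-approximation with high probability. It uses at most $k$ centers and discards at most $z$ points, and the time bound depends on neither parameter. For $n$ points of doubling dimension $D$, this yields a randomized $(2+\varepsilon)$-approximation in expected time $(2/\varepsilon)^{O(D)}\,n\,\mathrm{polylog}\,n$. The coreset-based algorithm of Ceccarello, Pietracaprina and Pucci has ratio $3+\varepsilon$ and a time bound at least quadratic in $k+z$. Our results are asymptotic, and the polylogarithmic factors are large.

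## 1 Introduction

Choosing a few representatives so that every item of a dataset is close to one of them is among the basic tasks of data analysis. In the *$k$-center* problem, one picks $k$ centers in a metric space so as to minimize the largest distance from an input point to its nearest center. A single corrupted point can dictate this objective. Hence one often allows $z$ points, the *outliers*, to remain uncovered [5].

Without outliers, speed costs nothing in accuracy. The optimal ratio 2 is attainable in near-linear time, both on graphs [17] and in spaces of bounded doubling dimension [11]. With outliers, the known 2-approximations solve a linear program [4, 12].

Ceccarello, Pietracaprina and Pucci [3] asked how closely scalable algorithms can approach the accuracy of the best sequential ones. For doubling spaces, their answer is to shrink the input to a coreset and run the expensive algorithm there. The coreset has at least $k+z$ points, and they observe that the final computation may become the bottleneck on very noisy data. Indeed, if a constant fraction of the data is noise, the coreset is asymptotically as large as the input.

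This paper removes that bottleneck. On graphs, outliers cost nothing in the ratio and only a polylogarithmic factor in the running time, for all $k$ and $z$.

### 1.1 Related work

Gonzalez [10] gave a 2-approximation for $k$-center without outliers. Any smaller ratio is NP-hard to achieve, even on unweighted graphs [14]. Thorup [17] obtained ratio 2 in near-linear time on graphs by choosing centers at random among the uncovered vertices. Forster, Nazari, Rao and Skarlatos [9] recently obtained ratio $2+\varepsilon$ deterministically in near-linear time.

Charikar et al. [5] introduced the problem with outliers and gave a greedy 3-approximation, which takes $O(kn^2\log n)$ time given all distances. Chakrabarty, Goyal and Krishnaswamy [4] and Harris et al. [12] obtained ratio 2. Their algorithms build a net in an order dictated by an LP solution and keep its $k$ largest cells.

In doubling dimension $D$, the sequential algorithm of [3] has ratio $3+\varepsilon$ and takes $O(n\tau+k\tau^2\log\tau)$ time, where $\tau=(k+z)(24/\varepsilon)^D$. De Berg, Biabani and Monemizadeh [2] reduced the coreset size to $O(k/\varepsilon^D+z)$ for constant $D$. The dynamic structure of [16] extracts a $(3+\varepsilon)$-approximation in time quadratic in $k+z$.

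Ding, Yu and Wang [7] gave fast randomized algorithms that relax the budgets. The closest result to ours is their implementation on graphs in [9]. For constant $k$, it gives a near-linear-time $(2+\varepsilon)$-approximation that discards $(1+\varepsilon)z$ points. For general $k$, it uses $O(k/\varepsilon)$ centers. We know of no earlier near-linear-time algorithm that attains ratio 2 and respects both budgets.

### 1.2 Our contribution

We obtain the following randomized algorithms. Each succeeds with high probability, opens at most $k$ centers and discards at most $z$ points.

- A 2-approximation on connected undirected graphs with integer lengths in $[1,\Delta]$, in time $|E|\cdot\mathrm{polylog}(n\Delta)$. For arbitrary positive lengths, the ratio is $2+\varepsilon$ and the time is $\varepsilon^{-1}|E|\,\mathrm{polylog}\,n$ (Theorem 2).
- A $(2+\varepsilon)$-approximation in doubling dimension $D$, in expected time $(2/\varepsilon)^{O(D)}n\,\mathrm{polylog}\,n$ (Corollary 1).
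- A 3-approximation on graphs with integer lengths, in time $|E|\cdot\mathrm{polylog}(n\Delta)$, when the centers must come from a prescribed set (Corollary 2).

The starting point is elementary. If $r$ is the optimal radius, the $k$ largest cells of a random-order $2r$-net miss at most $z$ points *in expectation*. However, Markov's inequality then guarantees a feasible solution only with probability $1/(z+1)$. Our task is to raise this to $1/\mathrm{polylog}\,n$. We cannot afford to lose a single point, although our fast primitives give only approximate sizes for the balls of the graph.

We open centers in polylogarithmically many sampling rounds. The analysis follows a reference solution of the residual instance, which is unknown to the algorithm. Sampling is biased towards points that lie in nearly largest balls and have many neighbors. We prove a dichotomy: either the number of outliers of the reference solution has a strictly negative drift, or many of its outliers form nearly largest balls of their own.

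In the second case those balls can replace damaged clusters, and this makes a more aggressive sampling rule safe. That rule either saves enough outliers for Markov's inequality to become useful, or breaks the instance into disjoint blocks in which exact counting is cheap.

Several tools are borrowed. The random-order net is the one used in [17] and in the pivot algorithm of [1], and keeping its largest cells follows [4, 12]. The rounds are in the style of Luby [15]. We also use Cohen's size estimation [6] and an inequality of Dubins and Savage [8].

**Organization of the paper.** Section 2 gives definitions and tools. Section 3 studies sampling rounds in general. Section 4 presents and analyzes the algorithm. Section 5 closes with open questions.

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with positive edge lengths, $n=|V|$, and shortest-path distance $d$. The input also contains a set $S\subseteq V$ of *points* and integers $1\le k\le n$ and $z\ge0$. Let $r^*$ be the least radius with which $k$ vertices cover all but at most $z$ points. Our centers will belong to $S$, so the guarantees also hold when centers are required to be points.

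The notation $\tilde O(\cdot)$ hides factors polylogarithmic in $n$. *With high probability* means with probability at least $1-n^{-c}$, for any desired constant $c$. Arithmetic operations take unit time. We assume that $n$ exceeds a large absolute constant, since smaller instances can be solved by enumeration. For a function $f$ and a set $X$ we write $f(X)=\sum_{v\in X}f(v)$.

Fix a radius $r$. A *state* consists of a set $U\subseteq S$ of uncovered points and a remaining budget $b$. A *ball* is a set $\{u\in U:d(o,u)\le r\}$, whose center $o$ may be any vertex. For $v\in U$, let
$$N(v)=\{u\in U:d(u,v)\le 2r\}.$$
Every ball containing $v$ is a subset of $N(v)$. *Opening* $v$ makes it a center, removes $N(v)$ from $U$, and decreases $b$ by one. Balls and neighborhoods always refer to the current $U$.

A *reference solution* is a list of $b$ disjoint, possibly empty, subsets of $U$ called *clusters*, each contained in a ball. Their points are the *inliers*, and the other points of $U$ form the set $O$ of *outliers*. If $r\ge r^*$, the initial state $(S,k)$ has a reference solution with $|O|\le z$. Reference solutions appear only in the analysis.

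For $X\subseteq U$, procedure $\mathrm{Net}(X)$ repeatedly chooses a uniformly random remaining point of $X$, called a *pivot*. It then deletes the pivot's *cell*, which consists of the remaining points of $X$ within distance $2r$ of it. It stops when no point remains. Procedure $\mathrm{Select}(X)$ runs $\mathrm{Net}(X)$ and opens the pivots of the $b$ largest cells, or all pivots if there are fewer.

**Lemma 1.** *For every reference solution, the expected number of points of $X$ left uncovered by $\mathrm{Select}(X)$ is at most $|O\cap X|$.*

*Proof.* Each cluster contains at most one pivot, so at most $b$ pivots are inliers. The number of points outside the $b$ largest cells is therefore at most the total size of the cells with an outlier pivot. In a step with remaining set $R$, the expected contribution to this total is
$$\frac1{|R|}\sum_{u\in R\cap O}|N(u)\cap R|=\frac1{|R|}\sum_{v\in R}|N(v)\cap R\cap O|.$$
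The right side is the expected number of outliers deleted in the step. Summing over the steps proves the claim. ∎

We will use the following inequality in its lower-tail form.

**Lemma 2** (Dubins and Savage [8]). *Let $X_1,X_2,\dots$ be an adapted sequence with finite conditional means $e_t$ and conditional variances $v_t$ given the past. For $a,\lambda>0$, with probability at least $a\lambda/(1+a\lambda)$,*
$$\sum_{i\le t}X_i\ \ge\ \sum_{i\le t}(e_i-\lambda v_i)-a\qquad\text{for all }t.$$

### 2.1 Shortest-path primitives

A *chain* consists of sets $X_0,\dots,X_p\subseteq V$ and radii $r_1,\dots,r_p$, with $p\le4$. We say that $x_0\in X_0$ *reaches* $x_p\in X_p$ if there are intermediate vertices $x_i\in X_i$ with $d(x_{i-1},x_i)\le r_i$ for all $i$. The next lemma adapts [6, 17].

**Lemma 3.** *The following tasks take expected time $\tilde O(|E|)$.*

1. *Running $\mathrm{Net}(X)$.*
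2. *Given a chain and a uniformly random order of $X_0$, labeling each $x\in X_p$ with the first element that reaches it, if any.*
3. *Given a chain and $\zeta\ge1/\mathrm{polylog}\,n$, estimating for each $x\in X_p$ the number $n_x$ of elements that reach it. With high probability all estimates lie in $[n_x,(1+\zeta)n_x]$.*

*Proof.* We maintain the distances to a growing set of sources by Dijkstra's algorithm, scanning a vertex only when its distance strictly decreases. It suffices to show that each vertex $x$ is scanned $O(\log n)$ times in expectation.

(1) The sources are the pivots. Consider the remaining points that are strictly closer to $x$ than all current pivots. A new pivot causes a scan of $x$ only if it belongs to this set. Conditioned on that, it is uniform in the set, so the set loses at least half its elements in expectation.

(2) Suppose $X_{i-1}$ has been labeled. For each $y\in X_0$ in order, add together as sources all elements of $X_{i-1}$ with label $y$. An element of $X_i$ receives the label being processed when its distance first becomes at most $r_i$. Let $d_y$ be the distance from $x$ to the set of all elements of $X_{i-1}$ reached by $y$. It does not depend on the order. Vertex $x$ is scanned only at strict prefix minima of the sequence $(d_y)$, and their expected number is $O(\log n)$.

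(3) Order $X_0$ by independent exponential variables of rate 1. The least value reaching $x$ is exponential with rate $n_x$. Averaging over $O(\zeta^{-2}\log n)$ repetitions, inverting and rescaling gives the estimates [6]. The case $n_x=0$ is recognized exactly. ∎

## 3 Sampling rounds

We use the following parameters:
$$h=\lceil5\log_2n\rceil,\quad \gamma=\frac{10^{-6}}{h+1},\quad \sigma=\frac\gamma8,\quad \kappa=\frac\sigma{12},\quad \rho=\gamma^2,\quad \delta=\gamma^9 .$$
All estimates are computed by Lemma 3 with fresh randomness and $\zeta=\gamma/2$. For the analysis, we replace any estimate outside its range by the exact value. With high probability this changes nothing. When a set can only have shrunk since it was last estimated, we keep the smaller of the two estimates, which is still in range.

The algorithm maintains a real number $m\ge1$ such that **every ball has at most $m$ points**. For $X\subseteq U$, let $\hat d_X(v)$ be the estimate of $|N(v)\cap X|$, and define
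$$f_X(v)=1+\frac{\hat d_X(v)}{100\,m}\quad(v\in X),\qquad f_X(v)=0\quad(v\notin X).$$
When $b\ge1$, a nonzero weight function $f\ge0$ on $U$ defines the probabilities
$$\pi_f=\alpha f,\qquad \alpha=\frac{\delta}{\max\{\max_{v\in U}f(N(v)),\ f(U)/b\}}.$$
We only use probabilities $\pi$ of this form, possibly scaled down. They satisfy
$$\pi(N(v))\le\delta\ \text{ for all }v\in U,\qquad \pi(U)\le\delta b. \tag{1}$$

Procedure $\mathrm{Round}(\pi)$ samples each $v\in U$ independently with probability $\pi(v)$, runs Net on the sample, and opens the pivots. If there are more than $b$ pivots, it opens an arbitrary $b$ of them.

We first bound the length of a sequence of rounds.

**Lemma 4.** *Consider consecutive calls $\mathrm{Round}(\pi_f)$, each made with $b\ge1$ and $\frac12\le\max_vf(N(v))\le2n^2$. Suppose that $f$ is pointwise non-increasing from call to call. With probability at least $1-n^{-3}$, there are $O(\delta^{-1}\log^2n)$ calls.*

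*Proof.* Call a sampled point *isolated* if no other sampled point is within $2r$ of it. Isolated points are pivots.

Consider first the rounds with $\pi(U)=\delta b$. The number $I$ of isolated points satisfies $\mathbb E I\ge(1-\delta)\delta b$ and $\mathbb E\binom I2\le(\delta b)^2/2$. Since $\min\{I,b\}\ge I-\binom I2/b$, the budget decreases by at least $\delta b/2$ in expectation. With high probability there are $O(\delta^{-1}\log n)$ such rounds.

In every other round, $\alpha=\delta/\Phi$, where $\Phi=\max_vf(N(v))$. Suppose $\Phi\le\Phi_0$. A point $v$ with $f(N(v))>\Phi_0/2$ has $\pi(N(v))\ge\delta/2$. With probability at least $(\delta/2)(1-2\delta)$, exactly one point of $N(v)$ is sampled and it is isolated. Then $v$ is covered or the budget is exhausted. Since $f(N(v))$ never increases, a union bound shows that after $O(\delta^{-1}\log n)$ such rounds, with high probability, $\Phi\le\Phi_0/2$ or the sequence has ended. There are $O(\log n)$ halvings. ∎

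### 3.1 Favorable rounds

Opening an inlier covers its whole cluster, which can then leave the reference solution at no cost. Opening an outlier forces us to give up a cluster that may still have uncovered points. We call $\Lambda=\pi(O)$ the *risk* of a round.

A *plan* specifies, for each $v$ with $\pi(v)>0$:

- a family $R(v)$ of one or two clusters to give up, consisting of just the cluster of $v$ if $v$ is an inlier;
- a replacement cluster $Z(v)\subseteq O$ contained in a ball, with $Z(v)=\emptyset$ if $|R(v)|=1$;
- numbers $w(v,u)\in[0,1]$ for $u\in O$, which vanish outside $N(v)\cup Z(v)$.

The *credit* and *debit* of $v$ are
$$c(v)=\sum_{u\in O}w(v,u),\qquad \ell(v)=\sum_{C\in R(v)}|C\setminus N(v)|.$$
Inliers have debit zero. A round is *favorable* if it has a plan satisfying three conditions:

- **(P1)** $c(v)\le200m$ and $\ell(v)\le m$ for every $v$.
- **(P2)** $\pi(\{v:C\in R(v)\})\le\rho$ for every cluster $C$, and $\sum_v\pi(v)w(v,u)\le\rho$ for every $u\in O$.
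- **(P3)** $\sum_v\pi(v)(c(v)-\ell(v))\ge\sigma m\Lambda$.

The next proof specifies how the reference solution is updated. We say that an outlier is *rescued* in a round if it is covered or belongs to a replacement cluster inserted by the update. We write $g$ for the number of rescued outliers and $O'$ for the new outlier set.

**Lemma 5.** *In a favorable round, the reference solution can be updated so that $|O|-|O'|\ge X+\kappa g$, where the random variable $X$ satisfies*
$$\mathbb EX\ge\sigma m\Lambda/6,\qquad \operatorname{Var}X\le O(m/\sigma)\cdot\mathbb EX .$$

*Proof.* Call a pair of distinct points $v,v'$ *near* if $d(v,v')\le2r$. Call it a *clash* if $R(v)\cap R(v')\ne\emptyset$ and at least one of the two is an outlier. Let $y$ be the number of clashes with both points sampled.

Let $P$ be the set of pivots, $P'$ the opened pivots, and $P_0$ the pivots in no sampled clash. Two inlier pivots lie in different clusters, so the families $R(v)$ for $v\in P_0$ are disjoint. Thus $|P_0|\le b$. Since $|P\setminus P_0|\le2y$, we also have $|P\setminus P'|\le2y$.

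For each $v\in P_0\cap P'$, delete the clusters in $R(v)$, and insert $Z(v)$ if $|R(v)|=2$. Then delete $|P'\setminus P_0|$ further clusters arbitrarily. Finally, remove the covered points and make the inserted clusters disjoint. This leaves $b-|P'|$ clusters. If $\xi_v$ indicates that $v$ is sampled, then
$$|O|-|O'|\ \ge\ g-\sum_v\xi_v\ell(v)-2ym. \tag{2}$$

An outlier $u$ is rescued whenever $w(v,u)>0$ for some $v\in P_0\cap P'$. Numbers $w_i\in[0,1]$ satisfy $\sum_iw_i-\sum_{i<j}w_iw_j\le1$. Moreover, a sampled point outside $P_0\cap P'$ either belongs to a sampled near pair or is one of at most $4y$ pivots. Hence
$$g\ \ge\ \sum_v\xi_vc(v)-800ym-\sum_{\{v,v'\}}\xi_v\xi_{v'}\,q_0(v,v'), \tag{3}$$
where
$$q_0(v,v')=\mathbf 1[\text{near}]\,(c(v)+c(v'))+\sum_uw(v,u)w(v',u).$$
Put $q=q_0+802m\cdot\mathbf 1[\text{clash}]$, and define
$$Q=\sum_{\{v,v'\}}\xi_v\xi_{v'}q(v,v'),\qquad X=\sum_v\xi_v\big((1-\kappa)c(v)-\ell(v)\big)-Q .$$
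Applying (3) to a $(1-\kappa)$ fraction of the term $g$ in (2) gives $|O|-|O'|\ge X+\kappa g$.

*Mean.* Let $\Gamma=\sum_v\pi(v)c(v)$, let $A=\Gamma+m\Lambda$, and let $F$ be the left side of (P3). Since $\sum_v\pi(v)\ell(v)\le m\Lambda$, we have $A\le F+2m\Lambda\le3F/\sigma$. By (1) and (P2), the three terms of $q$ give
$$\mathbb EQ\le\rho\Gamma+\tfrac12\rho\Gamma+1604\rho\,m\Lambda\le\sigma A/12 .$$
Therefore $\mathbb EX=F-\kappa\Gamma-\mathbb EQ\ge\sigma A/6$.

*Variance.* By (P1), the linear part of $X$ has variance $O(mA)$. We have $q(v,v')=O(m)$. By (1) and (P2), we also have $\sum_{v'}\pi(v')q(v,v')=O(m)$ for every $v$. Disjoint pairs are independent, so
$$\operatorname{Var}Q\le\sum_{\{v,v'\}}\pi(v)\pi(v')q(v,v')^2+\sum_v\pi(v)\Big(\sum_{v'}\pi(v')q(v,v')\Big)^2\le O(m)\,\mathbb EQ .$$
Thus $\operatorname{Var}X=O(mA)\le O(m/\sigma)\,\mathbb EX$. ∎

If no outlier is sampled, the update just deletes the clusters of the pivots, and $|O|-|O'|=g$. This needs no plan, so we use the same update in rounds that are not favorable.

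Let $L=\Theta(\gamma^{-1}\delta^{-1}\log^3n)=\Theta(\log^{13}n)$, with a sufficiently large constant.

**Lemma 6.** *Consider an adaptively chosen sequence of at most $L$ rounds, during which $m$ does not increase. Suppose each round is favorable or has risk below $n^{-2}$. With probability $\Omega(\sigma^2/L)$, for every prefix of the sequence, the decreases of $|O|$ in its rounds add up to at least $\kappa$ times the total number of rescues in them.*

*Proof.* Let $t_0$ be the first round with risk above $1/(2L)$, or $\infty$ if there is none. With probability at least $1/2$, no outlier is sampled before $t_0$, and the claim holds for those rounds.

Condition on such a history with $t_0$ finite, and let $m_0$ be the value of $m$ in round $t_0$. For $t\ge t_0$, let $X_t$ be given by Lemma 5 if the round is favorable, and let $X_t=0$ otherwise or after the sequence ends. Choose $\lambda=\Theta(\sigma/m_0)$ so that the conditional moments satisfy $\lambda v_t\le e_t/2$. Choose $a=e_{t_0}/2\ge\sigma m_0/(24L)$. By Lemma 2, all partial sums of the $X_t$ are nonnegative with probability $\Omega(\sigma^2/L)$.

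Finally, the probability that a round of risk below $n^{-2}$ ever samples an outlier is at most $L/n^2=o(\sigma^2/L)$. ∎

Two consequences of (1) will help us verify (P2). Say that a point $u$ *hugs* a cluster $C$ if $|C\cap N(u)|\ge m/2$.

- **(F1)** We have $\pi(C)\le\delta$, and the points hugging $C$ have total probability at most $2\delta$. The latter follows from $\sum_u\pi(u)|C\cap N(u)|=\sum_{x\in C}\pi(N(x))\le m\delta$.
- **(F2)** The outliers can be distributed among $j$ bins so that each receives total probability at most $\Lambda/j+\delta$. It suffices to put each outlier in turn into a least loaded bin.

## 4 The near-linear-time algorithm

One *trial* of the algorithm records polylogarithmically many candidate solutions. To *record* means to store the set of all centers opened on the way to the current state. A trial consists of a main phase, from which a finishing phase branches off before every round.

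### 4.1 The main phase

Initially $U=S$, $b=k$ and $m=n$, and ball estimates are capped at $n$. While $U\neq\emptyset$ and $b>0$, and for at most $L$ iterations, do the following.

1. Estimate the sizes of all balls. While all estimates are below $(1-\gamma)m$, replace $m$ by $(1-\gamma)m$.
2. For $i=1,\dots,h$, let $W_i$ be the union of the balls with estimate at least $(1-i\gamma)m$.
3. Run the finishing phase of Section 4.2 on a copy of the state, passing it $m$ and $W_1,\dots,W_h$.
4. Execute $\mathrm{Round}(\pi_f)$ with $f=\sum_{i=1}^h2^{-i}f_{W_i}$.

At the end, record.

The variable $m$ takes $O(\gamma^{-1}\log n)$ values. While it is fixed, the sets $W_i$ shrink and $f$ does not increase. By Lemma 4, with probability at least $1-n^{-2}$ the loop ends with $U=\emptyset$ or $b=0$.

A *spare* is a set of at least $0.99m$ outliers contained in a ball. The state is *saturated on* $W\subseteq U$ if, for some $s\ge1$, the set $W$ contains $s$ disjoint spares and
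$$|O\cap W|\le\gamma^{-2}sm,\qquad |(U\setminus O)\setminus W|\le\gamma^5sm. \tag{4}$$
The next lemma is the dichotomy announced in the introduction.

**Lemma 7.** *Suppose the round in Step 4 has risk $\Lambda\ge n^{-2}$. Then either it is favorable, or the state before it is saturated on some $W_i$.*

*Proof.* Write $\pi=\alpha f$ and $f_i=f_{W_i}$. Some ball in $W_1$ has at least $m/2$ points, each of probability at least $\alpha/2$. Hence (1) gives
$$\alpha m\le4\delta. \tag{5}$$

*The plan.* Let $j=\lceil4\Lambda/\rho\rceil$, which is at most $b$ by (1). Sort the clusters by size. Call the first $j-1$ *small*, and let $\mu$ be the size of the $j$-th. Use (F2) to assign each outlier to one of the first $j$ clusters.

For an outlier $u$, let $R(u)$ consist of the cluster of least debit among its assigned cluster and those it hugs. Then $\ell(u)\le\mu$, and $\ell(u)\le m/2$ if $u$ hugs a cluster. For $u\in O\cap N(v)$, set
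$$w(v,u)=\frac1{f(v)}\sum_{i:\ u,v\in W_i}2^{-i}\min\{f_i(v),2\}\ \le 1 .$$
Since $2|N(v)\cap W_i|\le200mf_i(v)$ for $v\in W_i$, condition (P1) holds. Condition (P2) holds because a cluster receives probability at most $\rho/4+4\delta$, and $\sum_v\pi(v)w(v,u)\le\pi(N(u))\le\delta$.

The left side of (P3) equals $\alpha m\sum_i2^{-i}F_i$, where $F_i=\sum_{u\in O\cap W_i}F_i(u)$ and
$$F_i(u)=\frac1m\Big(\sum_{v\in N(u)\cap W_i}\min\{f_i(v),2\}-f_i(u)\ell(u)\Big).$$

*One level.* Fix $i$. For $v\in W_i$, put
$$x(v)=|N(v)\cap W_i|/m,\qquad \bar f_i(v)=1+x(v)/100,$$
so that $\bar f_i\le f_i\le(1+\gamma/2)\bar f_i$. Every $v\in W_i$ lies in a ball $K(v)\subseteq W_i$ with at least $tm$ points, where $t=1-(i+\frac12)\gamma$. In particular, $x(v)\ge t$.

Call $v\in W_i$ *busy* if $x(v)\ge5/4$. The quantity $\min\{f_i(v),2\}$ is at least $1+t/100$, and it is at least $1+t/100+1/400$ if $v$ is busy. Let $\beta(u)$ be the number of busy points in $N(u)$. The identity $x(1+t/100)=(x-t)+t(1+x/100)$ gives
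$$F_i(u)\ \ge\ (x(u)-t)+\bar f_i(u)\Big(1-(i+1)\gamma-\frac{\ell(u)}m\Big)+\frac{\beta(u)}{400m}. \tag{6}$$

Let $H_i=\bar f_i(O\cap W_i)$. The sets $W_i$ are nested, so $H_1\le\dots\le H_h\le2n^2$. Also,
$$\Lambda/2\ \le\ \alpha\sum_i2^{-i}H_i\ \le\ \Lambda .$$

*Levels above $\mu$.* Let $p$ be the least positive integer with $(1-p\gamma)m\le\mu$. Then $\mu\le(1-(p-1)\gamma)m$, and (6) gives $F_i\ge(p-i-2)\gamma H_i$. In particular, for indices in $\{1,\dots,h\}$,
$$F_i\ge\gamma H_i\quad(i\le p-3),\qquad F_i\ge-\gamma H_i\quad(i=p-2,\,p-1). \tag{7}$$
If $p>h$, the exceptional indices are at least $h-1$. Therefore
$$\alpha\sum_i2^{-i}F_i\ge\gamma\Lambda/2-12\gamma n^22^{-h}\ge\sigma\Lambda,$$
and the round is favorable. Assume from now on that $p\le h$.

*Levels below $\mu$.* Fix $p\le i\le h$ and put $\omega=(h+1)\gamma=10^{-6}$. Every cluster that is not small has at least $(1-i\gamma)m$ points, and so lies in $W_i$. Take a maximal family of disjoint spares in $W_i$, and let $s_i$ be their number. Let $Y_i$ be the union of these spares and the small clusters, so that $|Y_i|\le(s_i+j-1)m$.

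By (6), every $u\in O\cap W_i$ satisfies $F_i(u)\ge-\omega\bar f_i(u)$. The stronger bound $F_i(u)\ge\omega\bar f_i(u)$ holds in each of three cases.

- The point $u$ is busy. Then $x(u)-t\ge x(u)/5\ge\bar f_i(u)/5$.
- The point $u$ hugs a cluster. Then $\ell(u)\le m/2$.
- The point $u$ is not busy and $\beta(u)\ge m/400$. Then $\bar f_i(u)\le2$, and the last term of (6) exceeds $6\omega$.

Call $u$ *bad* if none of these cases applies, and consider the ball $K=K(u)$ of a bad point. Suppose $v\in K$ belongs to a cluster $C$ that is not small. Since $u$ does not hug $C$, we have $|K\cap C|<m/2$. Hence
$$|N(v)\cap W_i|\ge|K\cup C|\ge2(1-\omega)m-m/2\ge5m/4,$$
and $v$ is busy.

Thus every point of $K\setminus Y_i$ that is not busy is an outlier. By maximality of the spares, there are fewer than $0.99m$ such points. Consequently, the number of points of $K\cap Y_i$ that are not busy is at least
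$$(1-\omega)m-0.99m-m/400\ \ge\ m/200 .$$
Each of these has fewer than $5m/4$ neighbors in $W_i$. By double counting, there are at most $250|Y_i|$ bad points. Since $\bar f_i\le2$ on bad points,
$$F_i\ \ge\ \omega H_i-1000\,\omega|Y_i|\ \ge\ \omega H_i-(s_i+j-1)m. \tag{8}$$

*Adding the levels.* The two exceptional levels in (7) have $\sum2^{-i}H_i\le6\cdot2^{-p}H_p$. Since $\omega\ge13\gamma$, level $p$ makes up for them. From (7) and (8) we obtain
$$\alpha\sum_i2^{-i}F_i\ \ge\ \frac{\gamma\Lambda}2-\alpha m(j-1)-\sum_{i=p}^h\alpha2^{-i}s_im .$$
By (5), $\alpha m(j-1)\le16\delta\Lambda/\rho\le\gamma\Lambda/8$. If every term of the last sum is at most $\gamma\Lambda/(8h)$, then (P3) holds.

Otherwise, some $i\ge p$ has $\Lambda<8h\alpha2^{-i}s_im/\gamma$. Then $s_i\ge1$, and
$$|O\cap W_i|\le H_i\le2^i\Lambda/\alpha\le8hs_im/\gamma\le\gamma^{-2}s_im .$$
The inliers outside $W_i$ belong to small clusters. By (5), their number is at most
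$$(j-1)m\le4\Lambda m/\rho\le128h\delta\gamma^{-3}s_im\le\gamma^5s_im .$$
So the state is saturated on $W_i$. ∎

### 4.2 The finishing phase

In this phase $m$ and the sets $W_1,\dots,W_h$ stay fixed. A ball is *heavy* if its estimate is at least $0.97m$, in which case it has at least $0.96m$ points. Let $M(v)\subseteq N(v)$ be the union of the heavy balls containing $v$. Its size is estimated with the chain $(U,\text{heavy centers},U)$, using radius $r$ twice.

Let $J$ be the set of points whose estimate of $|M(v)|$ is at least $1.2m$. Thus
$$|M(v)|\ge1.19m\quad(v\in J),\qquad |M(v)|<1.2m\quad(v\in U\setminus J).$$

The phase repeats the following steps at most $L$ times.

1. For each $i\le h$, run $\mathrm{Select}(U\cap W_i)$ on a copy of the state and record. If $b=0$, stop.
2. Update the estimates, the heavy balls and $J$. If $J=\emptyset$, run the procedure Blocks described below, record, and stop.
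3. Let $\pi=\pi_{f_J}$. For each $i,a\in\{1,\dots,h\}$, run $\mathrm{Round}(2^{-a}\pi)$ and then $\mathrm{Select}(U\cap W_i)$ on a copy of the state, and record.
4. Execute $\mathrm{Round}(\pi)$.

The heavy family, the sets $M(v)$, the set $J$ and the weights $f_J$ are all non-increasing. By Lemma 4, with probability at least $1-n^{-2}$ the phase stops before reaching its iteration limit.

**Procedure Blocks.** Suppose $J=\emptyset$. Two intersecting heavy balls then have a union of fewer than $1.2m$ points, so they share more than $0.72m$ points. Since balls have at most $m$ points, two heavy balls that meet a third also meet each other. Intersection is therefore an equivalence relation on heavy balls. We call the union of a class a *block*. Blocks are disjoint, and $M(v)$ lies in the block of $v$.

The procedure draws $h$ independent uniform points from each block and keeps one that maximizes the exact value of $|M(v)|$. It opens the $b$ kept points with the largest values, or all of them if there are fewer.

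Call a cluster *thin* if it has fewer than $0.97m$ points. A cluster that is not thin lies in a heavy ball.

**Lemma 8.** *If $J=\emptyset$, then Blocks takes expected time $\tilde O(|E|)$. If moreover no cluster is thin, then with probability at least $1/2$ it leaves at most $|O|$ points uncovered.*

*Proof.* Consider the chain $(U,\text{heavy centers},U,\text{heavy centers},U)$ with all radii $r$. The points that reach a point of a block are exactly the points of that block. Lemma 3(2) therefore identifies the blocks and a uniform point $v_B$ in each block $B$.

Mark the heavy centers within distance $r$ of some $v_B$. Then mark the points within distance $r$ of a marked center. This takes two runs of Dijkstra's algorithm, and the marked points of $B$ are exactly $M(v_B)$. Repeating all this $h$ times proves the time bound.

Let $K$ be a heavy ball in a block $B$. Every point of $B$ belongs to $M(v)$ for more than $0.72m$ points $v\in K$. Hence $0.72m|B|\le1.2m|K|$, and $|B|\le5m/3$.

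If no cluster is thin, the $b$ clusters therefore lie in distinct blocks, and each fills more than half of its block. With probability at least $1-n2^{-h}$, we draw a point $v$ from every cluster $C$, and $M(v)\supseteq C$ for such a point. The sets $M(v)$ of the opened points are disjoint, and their total size is then at least the number of inliers. ∎

Now suppose that the phase starts from a state saturated on $W=W_i$, and fix the $s$ spares in the definition. A spare is *live* if it has never been inserted as a cluster and at least $0.98m$ of its points are uncovered. Otherwise it is *dead*. The uncovered points of a live spare are outliers.

**Lemma 9.** *Suppose $J\ne\emptyset$, $b\ge1$, no cluster is thin, and more than $s/2$ spares are live. Let $\pi=\theta\pi_{f_J}$ with $0<\theta\le1$. If $\pi(O)\le\rho s/4$, then $\mathrm{Round}(\pi)$ is favorable.*

*Proof.* Write $f=f_J$ and $\pi=\alpha f$. For $u\in O\cap J$, say that a cluster $C$ is *close* to $u$ if it contains a point $v\in M(u)\setminus J$. In that case some heavy ball $K$ contains $u$ and $v$, and $K\cup C\subseteq M(v)$. It follows that
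$$|C\setminus N(u)|\le|C\setminus K|<1.2m-0.96m=0.24m .$$
In particular, $u$ hugs $C$.

Use (F2) to assign each outlier a cluster, with load at most $\Lambda/b+\delta\le2\delta$. Use it again to assign each outlier a live spare, with load at most $\rho/2+\delta$. The plan treats three kinds of points of $J$.

*Inliers $v$.* Put $w(v,x)=1/f(v)$ for all $x\in N(v)\cap O\cap J$.

*Outliers $u$ with at least two close clusters.* Let $R(u)$ consist of two of them, and let $Z(u)$ be the uncovered part of the assigned spare. Put $w(u,x)=1$ for $x\in Z(u)$. Then
$$c(u)-\ell(u)\ge0.98m-0.48m=m/2.$$

*All other outliers $u$, which we call simple.* Let $R(u)$ consist of the close cluster if there is one, and of the assigned cluster otherwise. Put $w(u,x)=1/f(u)$ for all $x\in N(u)\cap O\cap J$. Do the same for $\lceil2m\rceil$ points of $(N(u)\cap O)\setminus J$, or for all of them if there are fewer.

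All remaining values of $w$ are zero. Credits are at most $103m$ and debits at most $m$, so (P1) holds. By (F1), a cluster receives probability at most $5\delta$. For an outlier $x$, we have $\sum_v\pi(v)w(v,x)\le\rho/2+2\delta$. So (P2) holds.

For (P3), we transfer the credits of the inliers to the outliers, using
$$\sum_{v\in J\setminus O}f(v)c(v)=\sum_{u\in O\cap J}|(N(u)\cap J)\setminus O| .$$
Together with its own term $f(u)c(u)$, a simple outlier then holds
$$I(u)=|N(u)\cap J|+\min\{\lceil2m\rceil,\ |(N(u)\cap O)\setminus J|\}.$$
We claim that $I(u)\ge\ell(u)+0.19m$. If $u$ has no close cluster, then $M(u)\subseteq J\cup O$, so $I(u)\ge1.19m$. If $C$ is its only close cluster, then $M(u)\setminus C\subseteq J\cup O$, and
$$|M(u)\setminus C|\ge1.19m-|C\cap N(u)|=1.19m-|C|+\ell(u)\ge\ell(u)+0.19m .$$
The truncation at $\lceil2m\rceil$ is harmless because $\ell(u)\le m$. This proves the claim.

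The claim gives $I(u)-\ell(u)\ge0.15\,I(u)$. Also $f(u)\le1+I(u)/(50m)$, which gives $mf(u)\le6I(u)$. Hence
$$I(u)-f(u)\ell(u)\ge0.13\,I(u)\ge mf(u)/50 .$$
Summing over both kinds of outliers and multiplying by $\alpha$ shows that the left side of (P3) is at least $m\Lambda/50\ge\sigma m\Lambda$. ∎

**Lemma 10.** *Suppose the finishing phase starts with $|O|\le z$ from a state saturated on some $W_i$. With probability $1/\mathrm{polylog}\,n$, it records a solution that leaves at most $z$ points uncovered.*

*Proof.* Let $O_0$ be the initial outlier set and $W=W_i$. Define the *profit* $\Pi=|O_0|-|O|$, and let $\bar g$ be the total number of rescues so far in this phase.

Before each iteration, as long as there are a thin cluster and a live spare, replace the cluster by the uncovered part of the spare. Each such *swap* increases $\Pi$ by at least $0.01m$. We follow the phase until the first iteration at which, after the swaps, one of the following holds:

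- (a) $b=0$;
- (b) at least $s/2$ spares are dead;
- (c) $J=\emptyset$;
- (d) $\pi_{f_J}(O)>\rho s/4$.

When (b) fails, a live spare exists, so no cluster is thin. Lemma 9 therefore shows that all rounds before this iteration are favorable. By Lemmas 4 and 6, with probability $\Omega(\sigma^2/L)$ we reach it with
$$\Pi\ \ge\ \kappa\bar g+0.01m\cdot(\text{number of swaps}). \tag{9}$$
In particular, $|O|\le z$. Condition on this, and consider the first case in the list that applies.

In case (a), $U=O$, and Step 1 records a feasible solution. In case (c), Lemma 8 applies.

In case (b), every dead spare was either swapped or contributed at least $0.01m$ rescues. So (9) gives $\Pi\ge\kappa sm/200$, and hence
$$\Pi\ge\gamma^4sm\qquad\text{and}\qquad\Pi\ge\kappa\bar g. \tag{10}$$

In case (d), the risk is at most $\delta n$. Some $a\in\{1,\dots,h\}$ in Step 3 therefore gives a round with risk in $(\rho s/8,\rho s/4]$. It is favorable by Lemma 9, and its variable $X$ has $\mathbb EX\ge\sigma\rho sm/48$. By Lemma 2 applied to a single term, $X\ge\mathbb EX/4\ge\gamma^4sm$ with probability $\Omega(\sigma^2\rho)$. In that event, (10) holds in the copy after the round.

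It remains to analyze $\mathrm{Select}(U\cap W)$ in a state satisfying (10). All inserted clusters lie in $W$. By (4), there are still at most $\gamma^5sm\le\Pi/2$ inliers outside $W$.

An outlier outside $W$ leaves $O$ only by being covered, which counts as a rescue. Thus $|O\setminus W|\ge|O_0\setminus W|-\bar g$. Since $|O|\le|O_0|$, the number $o=|O\cap W|$ satisfies
$$o\le|O_0\cap W|+\bar g\le\gamma^{-2}sm+\Pi/\kappa\le2\gamma^{-6}\Pi .$$
Let $Y$ be the number of points of $U\cap W$ left uncovered by Select. By Lemma 1 and Markov's inequality,
$$\Pr[Y\le o+\Pi/2]\ \ge\ \frac{\Pi}{2o+\Pi}\ \ge\ \frac{\gamma^6}5 .$$
In this event, the total number of uncovered points is at most
$$(o+\Pi/2)+|O\setminus W|+\Pi/2=|O|+\Pi=|O_0|\le z. \qquad ∎$$

### 4.3 The approximation guarantees

We can now combine the two phases.

**Theorem 1.** *Given a connected undirected graph with positive lengths, a point set $S$, integers $k$ and $z$, and a radius $r\ge0$, a randomized algorithm running in time $\tilde O(|E|)$ either reports failure or returns at most $k$ centers in $S$ that cover all but at most $z$ points within distance $2r$. If $r\ge r^*$, then with high probability it does not fail.*

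*Proof.* A trial consists of polylogarithmically many calls to Lemma 3 and to Dijkstra's algorithm, so its expected time is $\tilde O(|E|)$. Every candidate has at most $k$ centers. We verify each one exactly with a further run of Dijkstra's algorithm.

Let $r\ge r^*$, and start with a reference solution having $|O|\le z$. Follow the main phase until it ends or its state is saturated on some $W_i$. By Lemma 7, every round up to then is favorable or has risk below $n^{-2}$. By Lemmas 4 and 6, with probability $\Omega(\sigma^2/L)$ we arrive with $|O|\le z$ at a state that is saturated, has $U=\emptyset$, or has $b=0$. In the last two cases $U=O$, and the solution recorded at the end is feasible. In the first case Lemma 10 applies.

A trial thus succeeds with probability at least some $p_0=1/\mathrm{polylog}\,n$. By Markov's inequality, aborting it after $2/p_0$ times the bound on its expected time retains success probability $p_0/2$. We run $O(p_0^{-1}\log n)$ independent trials. ∎

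A search over the radius gives the main result.

**Theorem 2.** *Consider the $k$-center problem with $z$ outliers on a connected undirected graph.*

1. *If the lengths are integers in $[1,\Delta]$, a 2-approximation can be computed with high probability in time $|E|\cdot\mathrm{polylog}(n\Delta)$.*
2. *For arbitrary positive lengths and $0<\varepsilon\le1$, a $(2+\varepsilon)$-approximation can be computed with high probability in time $\tilde O(|E|/\varepsilon)$.*

*Proof.* Perform a binary search over a sorted list of radii whose last entry is at least $r^*$. Move down when Theorem 1 succeeds and up when it fails. Repeat each test often enough that, with high probability, none fails at a radius at least $r^*$. The search then ends with a success at a radius no larger than the first entry that is at least $r^*$.

For (1), use the implicit list $0,1,\dots,n\Delta$, which contains $r^*$.

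For (2), observe that $r^*$ is either zero or the length of a shortest path. In the latter case it lies between $x$ and $nx$, where $x$ is the length of the longest edge of that path. Use the list consisting of $0$ and all numbers $x(1+\varepsilon/2)^i\le2nx$, over all edge lengths $x$ and integers $i\ge0$. It has $\tilde O(|E|/\varepsilon)$ entries, one of which lies in $[r^*,(1+\varepsilon/2)r^*]$. ∎

Recall that a metric has *doubling dimension* at most $D$ if each of its metric balls can be covered by $2^D$ balls of half the radius.

**Corollary 1.** *Let $0<\varepsilon\le1$. For $n$ points of doubling dimension $D$ with constant-time distance evaluation, a $(2+\varepsilon)$-approximation for $k$-center with $z$ outliers can be computed with high probability in expected time $(2/\varepsilon)^{O(D)}\,n\,\mathrm{polylog}\,n$.*

*Proof.* Har-Peled and Mendel [11] construct a graph on the points, with $(2/\varepsilon)^{O(D)}n$ edges, whose distances are between $1$ and $1+\varepsilon/5$ times the original ones. Their construction takes expected time $2^{O(D)}n\log n+(2/\varepsilon)^{O(D)}n$. Apply Theorem 2(2) to this graph with accuracy $\varepsilon/5$. The resulting ratio is at most $(2+\varepsilon/5)(1+\varepsilon/5)\le2+\varepsilon$. ∎

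In the *$k$-supplier* problem with $z$ outliers, the centers must belong to a given nonempty set $V'\subseteq V$. Ratio 3 is best possible unless P = NP, even for $z=0$ [13].

**Corollary 2.** *On connected undirected graphs with integer lengths in $[1,\Delta]$, a 3-approximation for $k$-supplier with $z$ outliers can be computed with high probability in time $|E|\cdot\mathrm{polylog}(n\Delta)$.*

*Proof.* To test a radius $r$, discard the $z_r$ points farther than $r$ from $V'$, and fail if $z_r>z$. Apply Theorem 1 to the remaining points with $z-z_r$ outliers. This succeeds with high probability whenever $r$ is at least the optimum. Moving each center to its nearest vertex of $V'$ gives radius at most $3r$. Search over $r$ as in Theorem 2(1). ∎

## 5 Conclusions

On undirected graphs with integer lengths, the optimal ratio for $k$-center with outliers can be reached in randomized near-linear time without relaxing either budget. In spaces of bounded doubling dimension, ratio $2+\varepsilon$ is attainable in near-linear time however large $k$ and $z$ are.

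The exponent of the logarithm in our bound is several tens. We have not optimized it and make no claim of practicality. Natural next steps are a version with a small exponent, a deterministic algorithm, and an extension to points with large integer multiplicities, which would allow the method to run directly on weighted coresets.

## References

[1] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM* 55(5), 2008.

[2] M. de Berg, L. Biabani, M. Monemizadeh. $k$-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.

[3] M. Ceccarello, A. Pietracaprina, G. Pucci. Solving $k$-center clustering (with outliers) in MapReduce and Streaming, almost as accurately as sequentially. arXiv:1802.09205, 2018.

[4] D. Chakrabarty, P. Goyal, R. Krishnaswamy. The non-uniform $k$-center problem. arXiv:1605.03692, 2016.

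[5] M. Charikar, S. Khuller, D. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

[6] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.* 55(3), 1997.

[7] H. Ding, H. Yu, Z. Wang. Greedy strategy works for $k$-center clustering with outliers and coreset construction. arXiv:1901.08219, 2019.

[8] L. Dubins, L. Savage. A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci. USA* 53(2), 1965.

[9] S. Forster, Y. Nazari, R. Rao K. N., A. Skarlatos. Faster randomized and deterministic $k$-clustering on graphs. arXiv:2607.07615, 2026.

[10] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[11] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.* 35(5), 2006.

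[12] D. Harris, T. Pensyl, A. Srinivasan, K. Trinh. A lottery model for center-type problems with outliers. arXiv:1710.00287, 2017.

[13] D. Hochbaum, D. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM* 33(3), 1986.

[14] W.-L. Hsu, G. Nemhauser. Easy and hard bottleneck location problems. *Discrete Appl. Math.* 1(3), 1979.

[15] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.* 15(4), 1986.

[16] P. Pellizzoni, A. Pietracaprina, G. Pucci. Fully dynamic clustering and diversity maximization in doubling metrics. arXiv:2302.07771, 2023.

[17] M. Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. *SIAM J. Comput.* 34(2), 2005.
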